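# A Short Proof that Circumscription and the Stable Model Semantics Coincide on Canonical Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Circumscription and the first-order stable model semantics select the intended models of a formula by two similar second-order conditions. Lee and Palla showed that the conditions are equivalent for *canonical* formulas, and built on this theorem their reformulations of the situation calculus and the event calculus. We give a shorter proof of the theorem, for the same class of formulas and for arbitrary interpretations. On a canonical formula, the recursion that defines stability has an explicit solution, which can be verified by one induction with three cases. The argument uses only the definitions and the monotonicity of positive formulas in classical logic.

## 1. Introduction

Nonmonotonic reasoning owes two of its standard tools to different traditions. Circumscription (McCarthy, 1980) comes from classical logic, and keeps the models of a formula in which certain predicates are minimal. The stable model semantics (Gelfond & Lifschitz, 1988) comes from logic programming, where it explains negation as failure. Ferraris, Lee, and Lifschitz (2011) extended the latter to all first-order formulas by a definition that differs from circumscription in one place. Where circumscription tests a smaller tuple of predicates $\mathbf{u}$ against the substitution instance $F(\mathbf{u})$, their definition tests it against a recursively defined formula $F^*(\mathbf{u})$.

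In general the two tests select different models. Lee and Palla (2012, Theorem 1) proved that they select the same models when $F$ is canonical. The circumscribed axioms of the event calculus and of Lin's causal action theories are canonical, so this theorem allows those formalisms to be expressed in terms of stable models.

The original proof combines three lemmas about $F^*(\mathbf{u})$, one for arbitrary formulas, one for strictly positive formulas, and one for canonical formulas. Each needs its own induction. We replace the three by a single statement: if $F$ is canonical relative to $\mathbf{p}$ and $\mathbf{u}\le\mathbf{p}$, then
$$F^*(\mathbf{u})\ \leftrightarrow\ F(\mathbf{u})\wedge F.$$
This statement does not assume that $F$ is true. It is therefore available as an induction hypothesis for every subformula, including disjuncts and antecedents, and no auxiliary lemma about $F^*(\mathbf{u})$ is needed. The theorem is Lee and Palla's; our contribution is the proof.

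Section 2 recalls the definitions and states the results. Section 3 compares the argument with earlier ones. Appendix A contains the complete proof.

## 2. Circumscription and Stable Models of Canonical Formulas

Formulas are first-order, possibly many-sorted, and may contain equality, function constants and free variables. They are built from atomic formulas, among which we count $\bot$, by $\wedge$, $\vee$, $\rightarrow$, $\forall$ and $\exists$. The other connectives are abbreviations; in particular, $\neg F$ is $F\rightarrow\bot$.

### 2.1 Review: The Operator CIRC

Fix distinct predicate constants $\mathbf{p}=(p_1,\dots,p_n)$ and distinct predicate variables $\mathbf{u}=(u_1,\dots,u_n)$ with matching arities and sorts. We write $\mathbf{u}\le\mathbf{p}$ for $\bigwedge_i\forall\mathbf{x}(u_i(\mathbf{x})\rightarrow p_i(\mathbf{x}))$, and $\mathbf{u}<\mathbf{p}$ for $(\mathbf{u}\le\mathbf{p})\wedge\neg(\mathbf{p}\le\mathbf{u})$. Replacing each $p_i$ in $F$ by $u_i$ gives $F(\mathbf{u})$. The circumscription $\mathrm{CIRC}[F;\mathbf{p}]$ is
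$$F\wedge\neg\exists\mathbf{u}\big((\mathbf{u}<\mathbf{p})\wedge F(\mathbf{u})\big). \tag{1}$$

### 2.2 Review: The Operator SM

Ferraris et al. (2011) define $\mathrm{SM}[F;\mathbf{p}]$ as
$$F\wedge\neg\exists\mathbf{u}\big((\mathbf{u}<\mathbf{p})\wedge F^*(\mathbf{u})\big). \tag{2}$$
Here $F^*(\mathbf{u})$, or $F^*$ for short, is given by the following recursion:

- $F^*=F(\mathbf{u})$ if $F$ is atomic;
- $(G\wedge H)^*=G^*\wedge H^*$ and $(G\vee H)^*=G^*\vee H^*$;
- $(\forall xG)^*=\forall xG^*$ and $(\exists xG)^*=\exists xG^*$;
- $(G\rightarrow H)^*=(G^*\rightarrow H^*)\wedge(G\rightarrow H)$.

For a sentence $F$, the models of (1) are its $\mathbf{p}$-*minimal* models, and the models of (2) are its $\mathbf{p}$-*stable* models.

### 2.3 Equivalence of the Two Operators on Canonical Formulas

An occurrence of a symbol in $F$ is *strictly positive* if it lies in the antecedent of no implication of $F$.

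**Definition 1** *(Lee & Palla, 2012, Definition 2) A formula $F$ is* canonical *relative to $\mathbf{p}$ if each occurrence of a member of $\mathbf{p}$ in $F$*

*(a) lies in the antecedent of at most one implication, and*

*(b) is strictly positive whenever it lies in the scope of a strictly positive occurrence of $\vee$ or $\exists$.*

**Example 1** *Suppose that $\gamma$ contains no member of $\mathbf{p}$ and that all $A_i$ and $B_j$ are atomic. The universal closure of*
$$\gamma\wedge A_1\wedge\dots\wedge A_m\rightarrow B_1\vee\dots\vee B_k$$
*is canonical relative to $\mathbf{p}$, and so is any conjunction of such sentences. The effect axioms, effect constraints and disjunctive event axioms of the event calculus have this form. Canonical formulas may also nest quantifiers and implications: the formula*
$$\forall x\big(\forall y\,p(x,y)\rightarrow\forall z(q(z)\rightarrow\exists w\,p(z,w))\big)$$
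*is canonical relative to $(p,q)$.*

The next theorem is the result that we reprove.

**Theorem 1** *(Lee & Palla, 2012, Theorem 1) If $F$ is canonical relative to $\mathbf{p}$, then*
$$\mathrm{CIRC}[F;\mathbf{p}]\leftrightarrow\mathrm{SM}[F;\mathbf{p}]$$
*is logically valid.*

Both (1) and (2) have $F$ as a conjunct, so the theorem follows at once from an explicit description of $F^*(\mathbf{u})$.

**Proposition 1** *If $F$ is canonical relative to $\mathbf{p}$, then*
$$(\mathbf{u}\le\mathbf{p})\rightarrow\big(F^*(\mathbf{u})\leftrightarrow F(\mathbf{u})\wedge F\big) \tag{3}$$
*is logically valid.*

Informally, $F^*(\mathbf{u})$ is $F(\mathbf{u})$ with an extra conjunct attached to every implication. The proposition says that, in a canonical formula, all these conjuncts together amount to one copy of $F$.

Neither clause of Definition 1 can be dropped, as propositional versions of two examples of Lee and Palla show.

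**Example 2** *The formula $\neg p\rightarrow q$ violates only clause (a) relative to $(p,q)$. If $p$ is true and $q,u,v$ are false, then $F^*(u,v)$ is true and $F(u,v)$ is false. The model $\{p\}$ is minimal but not stable.*

*The formula $p\vee\neg p$ violates only clause (b) relative to $p$. If $p$ is true and $u$ is false, then $F(u)\wedge F$ is true and $F^*(u)$ is false. The model $\{p\}$ is stable but not minimal.*

## 3. Related Work

The closest argument is the original one (Lee & Palla, 2012, Appendix C.3), which is also by structural induction. Under the assumption $\mathbf{u}\le\mathbf{p}$, it uses three facts in turn:

- $F^*\rightarrow F$ for every formula $F$ (their Lemma 2, quoted from Ferraris et al., 2011);
- $F^*\leftrightarrow F(\mathbf{u})$ when all occurrences of $\mathbf{p}$ are strictly positive (their Lemma 3);
- $F\rightarrow(F^*\leftrightarrow F(\mathbf{u}))$ when $F$ is canonical (their Lemma 4).

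The hypothesis $F$ in the last fact does not pass to disjuncts, to antecedents, or to the scope of $\exists$. Those positions are handled by the first two facts, with a further case distinction for implications.

Proposition 1 is a consequence of their Lemmas 2 and 4, so we do not claim it as a new fact. Our observation is that it can be proved directly, without any of the three lemmas and without the case distinction. The one other ingredient is that positive formulas are monotone. This is the elementary direction of the preservation theorem of Lyndon (1959). It does not involve $F^*$, and we include its routine verification.

Special cases and analogues of (3) are well known. A positive disjunctive program is its own reduct, so its SE-models (Turner, 2003) are the pairs $X\subseteq Y$ of its classical models. Eiter, Fink, and Woltran (2007) study equivalence of such programs in these terms. Ferraris, Lee, Lierler, Lifschitz, and Yang (2012, Section 4) note that stable and minimal models agree for first-order rules without negation or nested implications. They use a simplified form of SM designed for rules. To obtain Theorem 1 along that route, one needs the equivalence of the two definitions of SM and a rewriting of canonical formulas into rules that preserves stable models.

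In Kripke semantics, it is a familiar fact that an implication between existential positive formulas is forced at a world exactly when it is classically true there and at all later worlds. Marković (1983) and Visser (2001) prove related preservation results. Since $F^*(\mathbf{u})$ expresses forcing at the lower world of a two-world model with constant domain, Proposition 1 is an instance of the same idea.

Other work relates the two semantics by translation. Lee and Lin (2006) embed propositional circumscription in logic programs, and Kim, Lee, and Palla (2009) treat the circumscriptive event calculus. Zhang, Zhang, Ying, and Zhou (2011) express the circumscription of any first-order formula by applying SM to a transformed formula. Theorem 1 differs in that both operators are applied to the same formula.

## 4. Conclusion

For canonical $F$ and $\mathbf{u}\le\mathbf{p}$, the formula $F^*(\mathbf{u})$ says only that $F$ holds classically of both $\mathbf{u}$ and $\mathbf{p}$. Taking this as the induction hypothesis proves Lee and Palla's theorem directly from the definitions, with no restriction to finite or Herbrand interpretations. Their further translation of almost universal formulas into logic programs is a separate result, which we have not addressed.

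## Appendix A. Proofs

### A.1 Proof of Proposition 1

Fix an interpretation and values of $\mathbf{u}$ such that $\mathbf{u}\le\mathbf{p}$. We write $\Rightarrow$ and $\Leftrightarrow$ for implications and equivalences that hold there for all values of the object variables.

Call a formula *plain* if all occurrences of members of $\mathbf{p}$ in it are strictly positive. Plain formulas are canonical, and
$$G(\mathbf{u})\Rightarrow G\qquad\text{for every plain }G. \tag{4}$$
Indeed, (4) holds for atomic formulas because $\mathbf{u}\le\mathbf{p}$. It is preserved by the operations that generate the plain formulas from the atomic ones, since these are monotone: they are $\wedge$, $\vee$, $\forall$, $\exists$, and $X\mapsto(A\rightarrow X)$ with no member of $\mathbf{p}$ in $A$.

We prove $F^*\Leftrightarrow F(\mathbf{u})\wedge F$ by induction on the canonical formula $F$. For a plain proper subformula $G$, the induction hypothesis reads $G^*\Leftrightarrow G(\mathbf{u})$, by (4).

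- *$F$ is atomic, $G\vee H$, or $\exists xG$.* Then $F$ is plain, by clause (b) in the last two cases, and so are $G$ and $H$. Hence $F^*\Leftrightarrow F(\mathbf{u})$, by definition if $F$ is atomic and by the induction hypothesis otherwise. By (4), $F(\mathbf{u})\Leftrightarrow F(\mathbf{u})\wedge F$.

- *$F$ is $G\wedge H$ or $\forall xG$.* Then $G$ and $H$ are canonical. By the induction hypothesis, $F^*$ is equivalent to $(G(\mathbf{u})\wedge G)\wedge(H(\mathbf{u})\wedge H)$ or to $\forall x(G(\mathbf{u})\wedge G)$, respectively. Regrouping the conjuncts gives $F(\mathbf{u})\wedge F$.

- *$F$ is $G\rightarrow H$.* Then $H$ is canonical, and $G$ is plain by clause (a). By the induction hypothesis,
$$F^*\ \Leftrightarrow\ \big(G(\mathbf{u})\rightarrow H(\mathbf{u})\wedge H\big)\wedge(G\rightarrow H).$$
By (4), the second conjunct implies $G(\mathbf{u})\rightarrow H$, so "$\wedge\,H$" can be deleted from the first. What remains is $F(\mathbf{u})\wedge F$. □

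### A.2 Proof of Theorem 1

Fix an interpretation and values of the free variables of $F$. If $F$ is false, then (1) and (2) are both false. If $F$ is true, then by Proposition 1 the formulas $F^*(\mathbf{u})$ and $F(\mathbf{u})$ have the same truth value for every $\mathbf{u}<\mathbf{p}$. Hence (1) and (2) have the same truth value. □
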